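\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Estimating Optimal Policy Value \\ in Linear Contextual Bandits with Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value $V^*$ of the optimal policy in a $d$-dimensional linear contextual bandit can be estimated from about $\sqrt d$ rewards, long before a good policy can be learned. For general sub-Gaussian contexts, however, the guarantee of Lee, Kong, Pacchiano, Muthukumar and Brunskill is exponential both in the number of actions $K$ and in the inverse accuracy $1/\epsilon$. We prove that $\sqrt d\,(\log(Kd)/\epsilon)^{\OO(1)}$ rewards suffice. The dependence on $K$ thus drops from exponential to polylogarithmic, and the dependence on $1/\epsilon$ from exponential to polynomial. The features of different actions may be coupled arbitrarily, and the noise needs only a finite variance. At constant accuracy, the sample size is $\widetilde\OO(\sqrt d)$ for polynomially many actions and remains sublinear in $d$ for up to $\exp(d^{c})$ actions, where $c>0$ is an absolute constant. The result is information-theoretic.
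\end{abstract}

\section{Introduction}

Before paying for the data needed to learn a policy, one would like to know how good the best policy is. In a linear contextual bandit with $d$ features, learning takes on the order of $d$ rewards, but this preliminary question can be much cheaper. Kong, Valiant and Brunskill \cite{KVB} showed that for Gaussian contexts the cost of estimating the optimal value $V^*$ grows only as $\sqrt d$.

Lee, Kong, Pacchiano, Muthukumar and Brunskill \cite{LKPMB} extended this phenomenon to well-conditioned sub-Gaussian features. Their main theorem, applied with their general-purpose polynomial, gives accuracy $\epsilon$ with probability $1-\delta$ from
\begin{equation}\label{eq:old}
\OO\left(\Big(\frac{C_K}{K\epsilon}\Big)^{K}2^{C_K/\epsilon}\cdot\frac{K\sqrt d}{\epsilon^5}\cdot\log\frac{C_K}{\epsilon\delta}\right)
\end{equation}
rewards, where $C_K$ depends only on the number of actions $K$. They conjectured that the exponential dependence on $1/\epsilon$ is necessary. They also gave a second estimator whose cost is polylogarithmic in $K$. It needs an additional joint sub-Gaussianity condition, and outside the Gaussian case it determines $V^*$ only up to a factor of order $\sqrt{\log K}$.

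Large action sets, such as catalogues of items or combinations of treatments, are a principal reason to use a shared linear model. For such sets even a cost of $K\sqrt d$ would be of no use, since it exceeds $d$ once $K>\sqrt d$. This leads to our question: \textit{can $V^*$ itself be estimated from about $\sqrt d$ rewards when the contexts are not Gaussian and the actions are many?}

\subsection{Contributions}

We answer this question positively. Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\OO\left(\sqrt d\,\Big(\frac{\log(Kd)}{\epsilon}\Big)^{C_0}\log\frac1\delta\right)
\end{equation}
for an absolute constant $C_0$. In particular, neither an exponential in $1/\epsilon$ nor any power of $K$ is needed for $\widetilde\OO(\sqrt d)$ estimation. We do not use the fourth-moment, boundedness or joint sub-Gaussianity conditions of \cite{LKPMB}.

The theorem is stated for a known context distribution. Corollary~\ref{cor:info} shows that $\widetilde\OO(d/\epsilon^2)$ unlabeled contexts can be used instead. For bounded mean rewards, so can the moments of the features up to essentially the degree used in \cite{LKPMB}.

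The exponent $C_0$ given by our proof is large, and we make no claim of computational efficiency. When $K$ and $\epsilon$ are both held fixed, \eqref{eq:new} carries a power of $\log d$ that \eqref{eq:old} does not.

\subsection{Related Work}

The closest works are \cite{KVB,LKPMB}, which build on the estimation of signal strength in regression \cite{Dicker,KV}. The bound of \cite{KVB} is linear in $K$, but it concerns the disjoint model, where each action has its own parameter. Estimating a nonsmooth functional through an unbiased estimate of a polynomial is a classical method \cite{LNS,CL}. For minimax duality in functional estimation, see \cite{PW}. Our variance formula is an instance of the Fock space isometry for Poisson processes \cite{LP}.

The proof borrows from three other areas. The first is the decomposition of a measure into weakly correlated pieces by noisy observations \cite{Eldan,EM}. We combine it with the link between convex envelopes, strong data processing and maximal correlation in \cite{AGKN}. Li and Zadik \cite{LZ} relate Poincar\'e inequalities to Bayes risk for log-concave measures. The second is the method of cumulants. Appell polynomials are used together with Poincar\'e inequalities in, for example, \cite{BK}. Deducing normality from the smallness of high cumulants goes back to Marcinkiewicz; see \cite{MS} for a quantitative form.

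The third is moment matching through sandwiching polynomials \cite{Bazzi,Braverman,GKK,KSV}. Our use of an $L^2$ approximation accurate enough to absorb a huge polynomial factor follows Braverman \cite{Braverman}. Our difficulty is that moments of order $u$ match only to precision $(\log K)^{-\OO(u)}$, while there are $K^u$ of them. Lemma~\ref{lem:compare} handles this regime.

\section{Preliminaries}

\paragraph{Notation} Let $\B$ be the Euclidean unit ball of $\R^d$. For a tensor $T$, the norms $\|T\|_1$, $\|T\|_F$ and $\|T\|_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of its entries. We write $\nabla^uh$ for the tensor of all derivatives of order $u$, and $I(\cdot\,;\cdot)$ for mutual information. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $d,K\ge2$, $\epsilon\le1/2$ and $\delta\le1/e$.

\paragraph{Setting} In each round the learner sees an independent context $X$, chooses $a\in[K]$, and receives $Y(a)=\ip{\phi(X,a)}{\theta}+\eta(a)$. The feature map is known and $\theta\in\R^d$ is not. Write $\phi_a=\phi(X,a)$, and let $\Phi$ be the random $K\times d$ matrix with these rows. Then
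\[
V^*=F(\theta),\qquad\text{where}\quad F(w)=\E\max_{a\in[K]}\ip{\phi_a}{w}.
\]

\begin{assumption}\label{as:subg}
$\|\ip{\phi_a}{w}\|_{L^q}\le\sqrt q\,\|w\|$ for all $a\in[K]$, $w\in\R^d$ and $q\ge1$.
\end{assumption}

\begin{assumption}\label{as:data}
$\theta\in\B$, $\E[\eta(a)\mid X]=0$ and $\E[\eta(a)^2\mid X]\le\sigma^2$. The matrix $\Sigma=\frac1K\sum_a\E\,\phi_a\phi_a^\top$ is known and satisfies $\Sigma\succeq\rho I$.
\end{assumption}

As in \cite{LKPMB}, we think of $\sigma$ and $\rho$ as constants. The unit bounds are a normalization. If the features have sub-Gaussian norm $\tau$ and $\|\theta\|\le L$, rescaling replaces $(\epsilon,\sigma,\rho)$ by $(\epsilon/(\tau L),\sigma/(\tau L),\rho/\tau^2)$. By the standard maximal inequality,
\begin{equation}\label{eq:M}
\E\|\Phi w\|_\infty\le M\|w\|\qquad\text{with}\quad M=C\sqrt{\log K}.
\end{equation}

\section{Information-Theoretic Results}

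We first recall what no estimator can avoid, and then present the estimator.

\subsection{Hardness Results}\label{sec:hard}

The following benchmark comes from the standard lower bound for detecting a regression signal (see \cite{ITV,KV}) and is not new.

\begin{proposition}\label{prop:lower}
Let $\sigma=\rho=1$ and $\epsilon\le1/8$. A learner that estimates $V^*$ to accuracy $\epsilon$ with probability $2/3$ under Assumptions~\ref{as:subg} and~\ref{as:data} needs $c\sqrt d/\epsilon^2$ rewards, even if it knows the law of $\Phi$. If it chooses actions uniformly at random, it needs $c\sqrt d\log(K)/\epsilon^2$ rewards.
\end{proposition}

So for uniform exploration, which is what \cite{LKPMB} and we use, each of $\sqrt d$, a power of $\log K$ and a power of $1/\epsilon$ must appear.

\subsection{A Polynomial Estimator}\label{sec:est}

The estimator of \cite{LKPMB} replaces the maximum by a polynomial in $K$ variables. A polynomial within $1/3$ of the maximum on $\{0,1\}^K$ already has degree $\Omega(\sqrt K)$ \cite{NS}. We therefore approximate the averaged function $F$ directly, and we penalize variance rather than degree.

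\begin{definition}\label{def:R}
For an entire function $h$ of $d$ variables and $v>0$, let
\[
\|h\|_{w,v}^2=\sum_{u\ge0}\frac{v^u}{u!}\|\nabla^uh(w)\|_F^2,\qquad
\RR_v(F)=\inf_h\ \sup_{w\in\B}\ \|h-F(w)\|_{w,v}.
\]
The infimum is over real polynomials, and $F(w)$ is subtracted as a constant.
\end{definition}

The term $u=0$ in $\|h-F(w)\|_{w,v}^2$ is a squared bias, and the other terms will bound a variance. The quantity $\RR_v(F)$ is nondecreasing in $v$ and $1$-Lipschitz in $F$ for the uniform norm on $\B$.

\begin{algorithm}[t]
\caption{Polynomial Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: accuracy $\epsilon$, failure probability $\delta$, the function $F$, and $\Sigma,\sigma,\rho$.
\STATE Set $v=d^{-1/2}(\epsilon/\log(Kd))^{C_0}$, $\Lambda=(16+2\sigma^2)/\rho^2$ and $m=\Lambda/v$.
\STATE Choose a polynomial $h$ with $\sup_{w\in\B}\|h-F(w)\|_{w,v}\le\RR_v(F)+\epsilon/8$.
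\FOR{each of $\lceil4\log(1/\delta)\rceil$ independent batches}
\STATE Draw $N\sim\mathrm{Poisson}(m)$. If $N>20m$, record $0$ and go to the next batch.
\STATE Play $N$ rounds with uniform actions $a_i$, observe $(x_i,y_i)$, and set $\xi_i=y_i\Sigma^{-1}\phi(x_i,a_i)$.
\STATE Record
\begin{equation}\label{eq:hhat}
\hat h=\sum_{S\subseteq[N]}m^{-|S|}\Big\langle\nabla^{|S|}h(0),\bigotimes_{i\in S}\xi_i\Big\rangle.
\end{equation}
\ENDFOR
\STATE \textbf{Return} the median $\hat V$ of the recorded values.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Under Assumption~\ref{as:subg},
\begin{equation}\label{eq:approx}
\RR_v(F)\le\epsilon/16\qquad\text{for}\quad v=\frac1{\sqrt d}\Big(\frac{\epsilon}{\log(Kd)}\Big)^{C_0}.
\end{equation}
If Assumption~\ref{as:data} also holds, then Algorithm~\ref{alg} satisfies $|\hat V-V^*|\le\epsilon$ with probability at least $1-\delta$, and the number of rewards it observes is at most
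\[
C\,\frac{1+\sigma^2}{\rho^2}\,\sqrt d\,\Big(\frac{\log(Kd)}{\epsilon}\Big)^{C_0}\log\frac1\delta .
\]
\end{theorem}

For fixed $\epsilon,\delta,\sigma,\rho$, this is $\widetilde\OO(\sqrt d)$ when $K$ is polynomial or quasi-polynomial in $d$. That is optimal up to logarithms by Proposition~\ref{prop:lower}. The bound is $o(d)$ whenever $\log K\le d^{1/(3C_0)}$.

Apart from $\Sigma$, the algorithm uses the context distribution only through $F$. This allows weaker forms of prior knowledge. Below, $C_K$ is a constant such that, for every $t$, some polynomial of degree $t$ is within $C_K/t$ of the maximum on $[-1,1]^K$. It exists by \cite{BBL}, and it is the constant used in \cite{LKPMB}.

\begin{corollary}\label{cor:info}
Let Assumptions~\ref{as:subg} and~\ref{as:data} hold, with the law of $\Phi$ unknown. The number of rewards in Theorem~\ref{thm:main} gives accuracy $7\epsilon$ with probability $1-2\delta$ in each of the following cases.
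\begin{enumerate}
\item The learner has $C\epsilon^{-2}\log(K)\,(d+\log(1/\delta))$ unlabeled contexts.
\item $\|\Phi\theta\|_\infty\le1$ almost surely, and the learner knows the joint moments of the entries of $\Phi$ up to an even degree $t'\ge\lceil2C_K/\epsilon\rceil+\log_2(K/\epsilon)$.
\end{enumerate}
\end{corollary}

\section{Discussion}

With a shared parameter and well-conditioned sub-Gaussian features, the number of actions affects the cost of estimating $V^*$ only through logarithms. Two questions remain. The first is whether the power of $1/\epsilon$ can be lowered to $2$, as in Proposition~\ref{prop:lower}, while keeping the dependence on $K$ polylogarithmic. The second is computational: the polynomial in Algorithm~\ref{alg} is shown to exist by a minimax argument, and we do not know how to find or evaluate it efficiently.

\appendix

\section{Proofs of Results in Section~\ref{sec:hard}}

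\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider $n$ samples $(g,y)$ with $g\sim\NN(0,I_d)$ and $y\mid g\sim\NN(\ip g\theta,1-\|\theta\|^2)$. Under the null, $\theta=0$. Under the alternative, $\theta$ is uniform on $\{\pm t/\sqrt d\}^d$, where $t^2\le1/2$. With $\theta'$ an independent copy of $\theta$, a Gaussian integral gives
\[
1+\chi^2=\E(1-\ip\theta{\theta'})^{-n}\le\E e^{2n|\ip\theta{\theta'}|}.
\]
The variable $\sqrt d\,\ip\theta{\theta'}/t^2$ is a normalized sum of independent signs. So $\chi^2\le1/10$ when $n\le c\sqrt d/t^2$, and then no test has both error probabilities at most $1/3$.

If $\phi_a=(-1)^ag$, the action only changes a sign, and $V^*=\sqrt{2/\pi}\,\|\theta\|$. If the $\phi_a$ are independent standard Gaussian vectors, uniform exploration produces the samples above together with irrelevant features. In that case $V^*=\gamma_K\|\theta\|$, where $\gamma_K\ge\max\{\pi^{-1/2},c\sqrt{\log K}\}$ is the expected maximum of $K$ standard Gaussians. In each case choose $t$ so that $V^*=3\epsilon$ under the alternative.
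\end{proof}

\section{Proofs of Results in Section~\ref{sec:est}}

\subsection{Proof Mechanism}

Lemma~\ref{lem:risk} bounds the risk of \eqref{eq:hhat} by the norm in Definition~\ref{def:R}, so the task is to prove \eqref{eq:approx}. Lemma~\ref{lem:reduce} reduces this to showing that $F$ is nearly constant under every prior of the following kind.

\begin{definition}
A finitely supported probability measure $\mu$ on $\B$ is \emph{$(v,L)$-Poincar\'e} if every real polynomial $P$ satisfies
\begin{equation}\label{eq:poincare}
\var_\mu P\le L\sum_{j\ge1}\frac{v^j}{j!}\,\E_\mu\|\nabla^jP\|_F^2.
\end{equation}
\end{definition}

Such a prior has geometrically decaying cumulant tensors (Lemma~\ref{lem:cum}). Evaluating a tensor on the features costs about $d^{1/4}$ per index (Lemma~\ref{lem:moment}), and this is the source of the threshold $v\approx d^{-1/2}$. Below it, for most $\Phi$, the high cumulants of $\Phi\theta$ are small. Sub-Gaussianity then makes the cumulants small from the third order on (Lemma~\ref{lem:marc}). By Lemma~\ref{lem:compare}, the expected maximum of $\Phi\theta$ is close to that of a Gaussian vector. Hence $\E_\mu F$ is essentially determined by the mean and covariance of $\mu$. Reweighting $\mu$ by $F$ barely changes these, so $F$ has small variance.

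Throughout, $Z$ is a standard Gaussian vector independent of the other variables. We use Parseval's identity for Hermite expansions in this form: if $T$ has at most polynomial growth and $h(x)=\E T(x+\sqrt vZ)$, then
\begin{equation}\label{eq:parseval}
\E\big(T(w+\sqrt vZ)-y\big)^2=\|h-y\|_{w,v}^2\qquad(w\in\R^d,\ y\in\R).
\end{equation}

\subsection{Risk of the Polynomial Estimator}

\begin{lemma}\label{lem:risk}
Let Assumptions~\ref{as:subg} and~\ref{as:data} hold, and let $N\sim\mathrm{Poisson}(m)$. For every polynomial $h$ and every $y\in\R$, the statistic \eqref{eq:hhat} satisfies $\E(\hat h-y)^2\le\|h-y\|^2_{\theta,\Lambda/m}$.
\end{lemma}

\begin{proof}
We have $\E\xi_i=\theta$, and $\Xi=\E\xi_i\xi_i^\top\preceq\Lambda I$ by Cauchy--Schwarz. Subtracting a constant from $h$, assume $y=0$. The statistic $\hat h$ is the value at $w=0$ of $h(\partial_w)\prod_i(1+\ip w{\xi_i}/m)$. The Poisson generating function gives
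\[
\E\prod_{i\le N}\Big(1+\frac{\ip w{\xi_i}}m\Big)\Big(1+\frac{\ip{w'}{\xi_i}}m\Big)=\exp\Big(\ip{w+w'}\theta+\frac{w^\top\Xi w'}m\Big).
\]
Coefficients may be compared, because $\E\prod_i(1+\|\xi_i\|_1/m)^2<\infty$. Applying $h(\partial_w)h(\partial_{w'})$ at the origin yields
\[
\E\hat h^2=\sum_{u\ge0}\frac{\ip{\nabla^uh(\theta)}{\Xi^{\otimes u}\nabla^uh(\theta)}}{u!\,m^u}\le\|h\|^2_{\theta,\Lambda/m}.\qedhere
\]
\end{proof}

\subsection{Reduction to Poincar\'e Priors}

Let $\omega_v$ be the supremum of $\var_\mu F$ over all $(v,4)$-Poincar\'e measures $\mu$.

\begin{lemma}\label{lem:reduce}
For every $v>0$ and integer $r\ge1$, \ $\RR_{v/(6r^2)}(F)^2\le\omega_v+12\,rM^22^{-r}/v$.
\end{lemma}

\begin{proof}
In this proof $\theta$ is random, with a finitely supported law $\nu$ on $\B$, and $O_s=\theta+\sqrt sZ$. A \emph{label} is a finitely valued random variable $W$ such that $(\theta,W)$ is independent of $Z$. Write $\nu_W$ for the law of $\theta$ given $W$, and set
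\[
J_s(W)=I(W;O_s)-\tfrac12I(W;\theta),\qquad D_s(\nu)=\sup_WJ_s(W).
\]
By data processing, $D_s(\nu)$ is nonincreasing in $s$, and $0\le D_s(\nu)\le I(\theta;O_s)\le1/(2s)$. If we follow $W$ by a nearly optimal label for $\nu_W$, the chain rule gives
\begin{equation}\label{eq:chain}
J_s(W)+\E D_s(\nu_W)\le D_s(\nu).
\end{equation}

\emph{Step 1: a small $D_v$ gives a small variance.} Choose $W$ to maximize $I(W;O_v)-\frac34I(W;\theta)$. This objective equals $\Psi(\nu)-\E\Psi(\nu_W)$, where $\Psi(\mu)$ is $I(\theta;O_v)$ under the prior $\mu$ minus $\frac34$ of the entropy of $\mu$. The function $\Psi$ is continuous on a finite-dimensional simplex. So the convex hull of its graph is compact, and the maximum is attained. The maximum is nonnegative and at most $D_v(\nu)-\frac14I(W;\theta)$, whence $I(W;\theta)\le4D_v(\nu)$.

Let $\mu$ be one of the components $\nu_W$. By maximality, every label $W'$ under $\mu$ has $I(W';O_v)\le\frac34I(W';\theta)$. Given $g$ with $\E_\mu g=0$, take $\Pr(W'=\pm1\mid\theta)=(1\pm tg(\theta))/2$ for small $t$. The two informations are then $\frac{t^2}2\var(\E[g\mid O_v])+\OO(t^4)$ and $\frac{t^2}2\var_\mu g+\OO(t^4)$. Hence $\var(\E[g\mid O_v])\le\frac34\var_\mu g$, which means
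\[
\var_\mu g\le4\,\E\big(g(\theta)-\E[g\mid O_v]\big)^2.
\]
A polynomial $P$ has the unbiased estimator $T(O_v)$, where $T(x)=\E P(x+\ii\sqrt vZ)$. By \eqref{eq:parseval}, its mean squared error is the sum in \eqref{eq:poincare}. The posterior mean does at least as well, so $\mu$ is $(v,4)$-Poincar\'e. Since $|F|\le M$ on $\B$, Pinsker's inequality now gives
\begin{equation}\label{eq:step1}
\var_\nu F=\E\var_{\nu_W}F+\var(\E[F\mid W])\le\omega_v+2M^2I(W;\theta)\le\omega_v+8M^2D_v(\nu).
\end{equation}

\emph{Step 2: labels can be imitated from data.} Fix $s\ge v_0>0$, and let $O'=\theta+\sqrt{v_0}Z'$ with fresh Gaussian noise $Z'$. Given a label $W$, draw $\widetilde W$ from the conditional law of $W$ given $O'$, using only $O'$ and independent randomness. We claim that
\begin{equation}\label{eq:imitate}
J_s(\widetilde W)\ge J_{s+2v_0}(W).
\end{equation}
Put $\iota=I(\widetilde W;Z'\mid\theta)$. The pairs $(W,O')$ and $(\widetilde W,O')$ have the same law, and $\widetilde W$ is independent of $\theta$ given $O'$. Therefore
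\begin{equation}\label{eq:info1}
I(W;\theta)\ge I(W;O')=I(\widetilde W;O')=I(\widetilde W;\theta)+\iota.
\end{equation}
Talagrand's inequality \cite{Talagrand} says that any law $\lambda$ can be coupled to $\NN(0,I)$ with mean squared distance at most $2\KL(\lambda\,\|\,\NN(0,I))$. Apply it to the law of $Z'$ given $(\theta,\widetilde W)$. This produces a standard Gaussian $Z''$, independent of $(\theta,\widetilde W)$, with $\E\|Z'-Z''\|^2\le2\iota$. With further independent standard Gaussians $Z_1,Z_2$, set
\[
U=\theta+\sqrt{v_0}Z''+\sqrt{s-v_0}Z_1,\qquad U'=U+\sqrt{v_0}(Z'-Z'')+\sqrt{2v_0}Z_2.
\]
Then $(\widetilde W,U)$ has the law of $(\widetilde W,O_s)$. Also, $U'$ is $O'$ plus independent Gaussian noise of variance $s+v_0$, so $(\widetilde W,U')$ has the law of $(W,O_{s+2v_0})$. Comparing the law of $U'$ given $(\widetilde W,U,Z'-Z'')$ with $\NN(U,2v_0I)$ gives $I(\widetilde W;U'\mid U)\le\frac14\E\|Z'-Z''\|^2\le\iota/2$. Thus
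\[
I(W;O_{s+2v_0})\le I(\widetilde W;U)+I(\widetilde W;U'\mid U)\le I(\widetilde W;O_s)+\iota/2.
\]
Subtracting half of \eqref{eq:info1} proves \eqref{eq:imitate}.

\emph{Step 3: halving.} One observation $O'$ always yields a label $\widetilde W$ with
\[
\E D_{s+2v_0}(\nu_{\widetilde W})\le\tfrac12D_s(\nu).
\]
Indeed, if $D_{s+2v_0}(\nu)\le\frac12D_s(\nu)$, take a constant label. Otherwise pick $W$ with $J_{s+2v_0}(W)>\frac12D_s(\nu)$, and use \eqref{eq:imitate}, \eqref{eq:chain} and monotonicity in $s$.

Take $v_0=v/(2r+1)$. Apply this step to the successive posteriors with $s=v_0,3v_0,\dots,(2r-1)v_0$, using a fresh observation each time. The tuple $W^*$ of the $r$ labels satisfies $\E D_v(\nu_{W^*})\le2^{-r}/(2v_0)$. By \eqref{eq:step1}, the estimator $\E[F\mid W^*]$ has Bayes risk at most
\[
\mathcal E:=\omega_v+12\,rM^22^{-r}/v.
\]
The average of the $r$ observations is a sufficient statistic. So, for every finitely supported prior, the Bayes risk given $O_{v_*}$ is at most $\mathcal E$, where $v_*=v_0/r\ge v/(3r^2)$.

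\emph{Step 4: one polynomial for all parameters.} The estimators $T$ with $|T|\le M$ form a convex, weak-$*$ compact subset of $L^\infty(\R^d)$. The average risk is convex and weak-$*$ lower semicontinuous in $T$. It is affine in the prior and continuous for total variation. Sion's minimax theorem \cite{Sion} therefore gives a single $T$ with $\E(T(w+\sqrt{v_*}Z)-F(w))^2\le\mathcal E$ for all $w\in\B$. By \eqref{eq:parseval}, the entire function $h(x)=\E T(x+\sqrt{v_*}Z)$ satisfies $\|h-F(w)\|_{w,v_*}^2\le\mathcal E$ on $\B$.

The Taylor polynomials of $h$ at $0$ converge to $h$ in $\|\cdot\|_{0,v_*}$. For every entire $g$, orthogonality of monomials gives
\[
\|g\|_{w,s}^2=(\pi s)^{-d}\int_{\mathbb C^d}|g(\zeta)|^2e^{-\|\zeta-w\|^2/s}\,d\zeta.
\]
Comparing densities shows that $\|g\|^2_{w,v_*/2}\le2^de^{2/v_*}\|g\|^2_{0,v_*}$ for $w\in\B$. So the Taylor polynomials also converge in $\|\cdot\|_{w,v_*/2}$, uniformly on $\B$. Hence $\RR_{v_*/2}(F)^2\le\mathcal E$.
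\end{proof}

\subsection{Gaussian Approximation under Poincar\'e Priors}

Define symmetric tensors $\kappa_u$ by the expansion $\log\E_\mu e^{\ip w\theta}=\sum_{u\ge1}\ip{\kappa_u}{w^{\otimes u}}$ near $w=0$.

\begin{lemma}\label{lem:cum}
If $\mu$ is $(v,12)$-Poincar\'e, then $\|\kappa_u\|_F\le(13v)^{(u-1)/2}$ for all $u\ge1$.
\end{lemma}

\begin{proof}
Define the symmetric Appell tensors $Q_u$ by $e^{\ip w\theta}/\E_\mu e^{\ip w\theta}=\sum_u\ip{Q_u(\theta)}{w^{\otimes u}}$. Then $\E_\mu Q_u=0$ for $u\ge1$. Differentiation in $\theta$ multiplies the generating function by $w$. Hence, for symmetric $T$, the tensor $\nabla^j\ip T{Q_u}$ is the contraction of $T$ with $Q_{u-j}$.

Let $b_u=\sup_{\|T\|_F\le1}\E_\mu\ip T{Q_u}^2$. Then $b_0=1$, and \eqref{eq:poincare} gives $b_u\le12\sum_{j=1}^uv^jb_{u-j}/j!$. Since $12(e^{1/13}-1)<1$, induction yields $b_u\le(13v)^u$. Taking the gradient of the cumulant generating function shows that $u\kappa_u=\E_\mu[\theta\otimes Q_{u-1}]$. By Cauchy--Schwarz,
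\[
\|u\kappa_u\|_F^2=\sum_i\|\E_\mu\theta_iQ_{u-1}\|_F^2\le b_{u-1}\E_\mu\|\theta\|^2\le b_{u-1}.\qedhere
\]
\end{proof}

Let $c_1$ be the constant of Lemma~\ref{lem:compare}, and put $c_2=24c_1+16$. For the rest of the proof of Theorem~\ref{thm:main}, $\ell$ is an even integer larger than a suitable absolute constant, and
\begin{equation}\label{eq:params}
\ell\ge\log^5(Kd),\qquad v_\ell=\ell^{-c_2}/\sqrt d.
\end{equation}
Let $\tilde\theta$ be a Gaussian vector, independent of $\Phi$, with the mean and covariance of $\mu$. Set $\mathcal G(\mu)=\E F(\tilde\theta)$.

\begin{lemma}\label{lem:clt}
If $\mu$ is $(v_\ell,12)$-Poincar\'e, then $|\E_\mu F-\mathcal G(\mu)|\le C\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Put $b=\ell^{1/4}$, and let $\theta\sim\mu$ be independent of $\Phi$. Define
\[
z=3\cdot\mathbf 1+\Phi\theta/b,\qquad G=3\cdot\mathbf 1+\Phi\tilde\theta/b.
\]
Given $\Phi$, the vector $G$ is Gaussian with the mean and covariance of $z$.

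\emph{A good event for $\Phi$.} Assumption~\ref{as:subg} gives $\E\exp(\ip{\phi_a}\theta^2/(4e))\le2$. So with probability $1-\ell^{-2}$ over $\Phi$, we have $\E_\mu\exp(\ip{\phi_a}\theta^2/(4e))\le2K\ell^2$ for every $a$. Jensen's inequality then gives
\begin{equation}\label{eq:E1}
\|\ip{\phi_a}\theta\|_{L^q(\mu)}\le C\sqrt{q\log(2K\ell^2)}\le b\sqrt q\qquad(a\in[K],\ q\ge1).
\end{equation}
Next apply Lemma~\ref{lem:moment} with $q=\ell$ and Markov's inequality. Outside an event of probability $\sum_{u\ge2}(Ke^{-\ell})^u\le\ell^{-2}$, all $u\ge2$ and all $a_1,\dots,a_u$ satisfy
\begin{equation}\label{eq:E2}
|\ip{\kappa_u}{\phi_{a_1}\otimes\dots\otimes\phi_{a_u}}|\le\|\kappa_u\|_F\,(e^2u\ell\sqrt d)^{u/2}.
\end{equation}

\emph{Cumulants given $\Phi$.} Fix $\Phi$ satisfying \eqref{eq:E1} and \eqref{eq:E2}. Then $\|z_a\|_{L^q}\le4\sqrt q$. For $\|\lambda\|_1\le1$, the centered variable $x=\ip\lambda{z-\E z}$ has $\|x\|_{L^q}\le2\sqrt q$. So $|\E e^{sx}|\le e^{\beta|s|^2}$ for all $s\in\mathbb C$, with an absolute constant $\beta\ge1$.

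Write $\log\E e^{sx}=\sum_uk_us^u$, and set $R=\ell^{3c_1+1}$ and $J=\lceil50\beta\ell^2R^2\rceil$. For $\ell<u\le J$ we have $d^{1/4}\le e^u$. Lemma~\ref{lem:cum} and \eqref{eq:E2} therefore give
\[
|k_u|\le d^{1/4}(13\ell^{-c_2})^{(u-1)/2}(e^2u\ell)^{u/2}\le\big(C\ell^{3/2}R\,\ell^{-c_2/4}\big)^u\le(4R)^{-u},
\]
where the last step uses $\ell^{c_2/4}=R^2\ell^2$. By Lemma~\ref{lem:marc}, $|k_u|\le4\beta R^{2-u}$ for all $u\le J$.

Let $H_u$ be the tensors of Lemma~\ref{lem:compare}. For $u\le J$, the number $\ip{H_u}{\lambda^{\otimes u}}$ is the coefficient of $s^u$ in $\exp(\sum_{j=3}^Jk_js^j)$. On the circle $|s|=s_0:=e^2\ell^{c_1}$, the exponent has modulus at most $8\beta s_0^3/R\le1$. Cauchy's estimate gives $|\ip{H_u}{\lambda^{\otimes u}}|\le e\,s_0^{-u}$ whenever $\|\lambda\|_1\le1$. By polarization,
\[
\|H_u\|_\infty\le\frac{u^u}{u!}\,e\,s_0^{-u}\le\ell^{-c_1u}\qquad(1\le u\le J).
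\]
Since $J\ge\ell^{c_1}$, Lemma~\ref{lem:compare} applies. For the function $f$ defined there, $|\E[f(z)-f(G)\mid\Phi]|\le2/\ell$.

\emph{From $f$ to the maximum.} For $x\in[2,4]^K$ with largest coordinate $x^*$, the power mean inequality gives $x^*\ge f(x)\ge x^*K^{-1/\ell}(1-2^{-\ell})$. So $|f(x)-x^*|\le C\ell^{-4/5}$ on this cube. Everywhere, $|f(x)|\le\|x\|_\infty$.

Now average over $\Phi$ as well. Each coordinate of $\Phi\theta$ and of $\Phi\tilde\theta$ has $L^q$ norm at most $Cq$, because $\tilde\theta$ is Gaussian with $\E\|\tilde\theta\|^2\le1$. Hence each of $z,G$ leaves $[2,4]^K$ with probability at most $2Ke^{-cb}\le\ell^{-2}$. Moreover $\|z\|_\infty$ and $\|G\|_\infty$ have $L^2$ norm at most $3+C\log(K)/b\le4$. By Cauchy--Schwarz, all the exceptional events together contribute at most $C/\ell$. Therefore
\[
|\E_\mu F-\mathcal G(\mu)|=b\,\big|\E\max_az_a-\E\max_aG_a\big|\le Cb\,\ell^{-4/5}\le C\ell^{-1/2}.\qedhere
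\]
\end{proof}

\subsection{Final Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be $(v_\ell,4)$-Poincar\'e. Put $g=(F-\E_\mu F)/(4M)$ and $\mu'=(1+g)\mu$. Since $|g|\le1/2$, the measure $\mu'$ is $(v_\ell,12)$-Poincar\'e. Moreover, for every function $P$,
\begin{equation}\label{eq:tilt}
|\E_{\mu'}P-\E_\mu P|\le\tfrac12\sqrt{\var_\mu P},\qquad\text{and}\qquad\var_\mu F=4M(\E_{\mu'}F-\E_\mu F).
\end{equation}
Let $\bar\theta,\bar\theta'$ be the two means and $A,A'$ the two covariances. Linear functions in \eqref{eq:poincare} and \eqref{eq:tilt} give $A\preceq4v_\ell I$ and $\|\bar\theta'-\bar\theta\|^2\le v_\ell$. For symmetric $T$, the quadratic $P(\theta)=(\theta-\bar\theta)^\top T(\theta-\bar\theta)$ has $\var_\mu P\le4(16+2)v_\ell^2\|T\|_F^2$. Hence $\|A'-A\|_F\le\frac12\sqrt{72}\,v_\ell+v_\ell\le6v_\ell$. Lemma~\ref{lem:moment} with $u=2$ and $q=\ell$ gives
\[
\E\|\Phi(A'-A)\Phi^\top\|_\infty\le K^{2/\ell}\cdot6v_\ell\cdot2\ell\sqrt d\le C\ell^{1-c_2}.
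\]
By \cite[Theorem 1.2]{Chatterjee}, two Gaussian vectors in $\R^K$ with equal means, whose covariances differ entrywise by at most $\gamma$, have expected maxima within $2\sqrt{\gamma\log K}$. Apply this given $\Phi$, and use \eqref{eq:M} to move the mean:
\[
|\mathcal G(\mu')-\mathcal G(\mu)|\le M\sqrt{v_\ell}+C\sqrt{\ell^{1-c_2}\log K}\le C/\ell.
\]
Lemma~\ref{lem:clt} applies to both $\mu$ and $\mu'$. Together with \eqref{eq:tilt} it shows that $\omega_{v_\ell}\le CM\ell^{-1/2}\le C\ell^{-2/5}$. Lemma~\ref{lem:reduce} with $r=\ell$, and \eqref{eq:params}, then give
\[
\RR_{v_\ell/(6\ell^2)}(F)^2\le C\ell^{-2/5}+12M^2\ell^{1+c_2}\sqrt d\,2^{-\ell}\le C\ell^{-2/5}.
\]
Let $\ell$ be the least even integer above $C_1(\log(Kd)/\epsilon)^5$, with $C_1$ large enough that the right side is at most $(\epsilon/16)^2$. Since $\log(Kd)/\epsilon\ge2$, we have $6\ell^{c_2+2}\le(\log(Kd)/\epsilon)^{C_0}$ for a large absolute constant $C_0$. This proves \eqref{eq:approx}.

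For the algorithm it is enough that $\RR_v(F)\le\epsilon/8$. Lemma~\ref{lem:risk} then gives $\E(\hat h-F(\theta))^2\le(\epsilon/4)^2$. By Markov's inequality, a batch is skipped or errs by more than $\epsilon$ with probability at most $1/20+1/16<1/8$. By Hoeffding's inequality, the median errs by more than $\epsilon$ with probability at most $\delta$. At most $20m\lceil4\log(1/\delta)\rceil$ rewards are observed.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:info}}

The last paragraph shows more. If Algorithm~\ref{alg} is given any function $F'$ with $\RR_v(F')\le\epsilon/8$, it estimates $F'(\theta)$ to accuracy $\epsilon$ with probability $1-\delta$.

In case 1, let $F'$ be the empirical version of $F$ on $n'$ unlabeled contexts. The variable $\|\Phi(w-w')\|_\infty$ has sub-Gaussian norm at most $CM\|w-w'\|$. So the increments of $F'-F$ have sub-Gaussian norm at most $CM\|w-w'\|/\sqrt{n'}$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{Vershynin} gives
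\[
\sup_{\B}|F'-F|\le CM\sqrt{(d+\log(1/\delta))/n'}\le\epsilon/16
\]
with probability $1-\delta$. On this event $\RR_v(F')\le\epsilon/8$, by \eqref{eq:approx}.

In case 2, choose any random matrix $\Phi'$ that has the given moments and satisfies Assumption~\ref{as:subg}. One exists, namely $\Phi$. Let $F'$ be its value function, to which \eqref{eq:approx} applies. It remains to show that $|F'(\theta)-F(\theta)|\le6\epsilon$.

Let $p$ have degree $t=\lceil2C_K/\epsilon\rceil$ and be within $\epsilon$ of the maximum on $[-2,2]^K$. Chebyshev's bound on the growth of polynomials, applied on lines through the origin, gives $|p(x)|\le3\|x\|_\infty^t$ outside this cube. Because the moments agree, $\E p(\Phi'\theta)=\E p(\Phi\theta)$ and $\E\|\Phi'\theta\|_\infty^{t'}\le K$. Hence $|F'(\theta)-F(\theta)|\le2\epsilon+4K2^{t-t'}\le6\epsilon$. \qed

\section{Supporting Lemmas}

Notation introduced within a lemma of this section is local to that lemma.

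\begin{lemma}\label{lem:moment}
Under Assumption~\ref{as:subg}, for every tensor $T$ of order $u\ge1$, all actions $a_1,\dots,a_u$ and every even $q\ge2$,
\[
\|\ip T{\phi_{a_1}\otimes\dots\otimes\phi_{a_u}}\|_{L^q}\le\|T\|_F\,(uq\sqrt d)^{u/2}.
\]
\end{lemma}

\begin{proof}
Let $\Phi'$ be an independent copy of $\Phi$. For $s\ge2$, the triangle inequality in $L^{s/2}$ shows that $\|\phi'_a\|$ has $L^s$ norm at most $\sqrt{sd}$. So $\|\ip{\phi_a}{\phi'_a}\|_{L^s}\le s\sqrt d$. The $q$th moment in question is $\ip{T^{\otimes q}}{S}$, where $S=\E(\phi_{a_1}\otimes\dots\otimes\phi_{a_u})^{\otimes q}$. By H\"older's inequality, $\|S\|_F^2=\E\prod_i\ip{\phi_{a_i}}{\phi'_{a_i}}^q\le(uq\sqrt d)^{uq}$. Conclude by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:marc}
Let $\beta,R\ge1$, let $\ell\ge1$ be an integer, and let $J=\lceil50\beta\ell^2R^2\rceil$. Let $g$ be entire, with $g(0)=1$ and $|g(s)|\le e^{\beta|s|^2}$, and write $\log g=\sum_uk_us^u$ near $0$. If $|k_u|\le(4R)^{-u}$ for $\ell<u\le J$, then $|k_u|\le4\beta R^{2-u}$ for all $u\le J$.
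\end{lemma}

\begin{proof}
Put $L=5\beta\ell R^2$ and $p(s)=\sum_{u\le J}k_us^u$. Let $r$ be the largest number in $(0,R]$ with $\sum_{u\le\ell}|k_u|r^u\le L$. On the disc of radius $(1+1/\ell)r\le2R$ we have $|p|\le eL+1$, and hence $|ge^{-p}-1|\le2e^{4L}$. The function $ge^{-p}-1$ vanishes to order $J+1$ at $0$. By the Schwarz lemma, on $|s|\le r$ its modulus is at most $2e^{4L}2^{-J/\ell}\le1/2$.

On this smaller disc, therefore, $\operatorname{Re}p\le\log(2|g|)\le2\beta R^2$. Since $p(0)=0$, Carath\'eodory's coefficient inequality gives $|k_u|r^u\le4\beta R^2$ for $u\le J$. Thus $\sum_{u\le\ell}|k_u|r^u<L$, which forces $r=R$.
\end{proof}

The last lemma is where polynomial dependence on $K$ is avoided.

\begin{lemma}\label{lem:compare}
There are absolute constants $c_1,\ell_0$ with the following property. Let $\ell\ge\max\{\ell_0,\log K\}$ be even, and define on $\R^K$
\[
f=f_1/f_0,\qquad f_1(x)=\sum_ax_a^{\ell+1},\qquad f_0(x)=1+\sum_ax_a^\ell.
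\]
Let $z$ be a random vector with $\|z_a\|_{L^q}\le4\sqrt q$ for all $a$ and $q\ge1$. Let $G$ be Gaussian with the same mean and covariance. Define symmetric tensors $H_u$ by
\[
\frac{\E e^{\ip\lambda z}}{\E e^{\ip\lambda G}}=\sum_{u\ge0}\ip{H_u}{\lambda^{\otimes u}}.
\]
If $\|H_u\|_\infty\le\ell^{-c_1u}$ for $1\le u\le\ell^{c_1}$, then $|\E f(z)-\E f(G)|\le2/\ell$.
\end{lemma}

\begin{proof}
Write $\bar z$ and $B$ for the mean and covariance, so that $|\bar z_a|\le4$ and $|B_{ab}|\le32$. Set
\[
k=\ell^{50},\qquad m=c_0\ell,\qquad\vartheta=\ell^{-c_1}.
\]
We fix the integer $c_0\ge1$ in Step 4, then $c_1\ge100$ in Step 5, and $\ell_0$ last. The constants $C$ below depend on neither $c_0$ nor $c_1$. We will construct a polynomial $p$ of degree at most $k$ that approximates $f$ under the law of $z$.

\emph{Step 1: derivatives of $f$.} Fix $x$. Put $R=f_0(x)^{1/\ell}\ge\max\{1,\|x\|_\ell\}$ and $t=R/(10\ell)$. Give power series in $y\in\R^K$ the submultiplicative norm $\|\sum_\gamma c_\gamma y^\gamma\|_*=\sum_\gamma|c_\gamma|t^{|\gamma|}$. By Minkowski's inequality and $K^{1/\ell}\le e$,
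\begin{align*}
\|f_0(x+\cdot)-f_0(x)\|_*&\le(\|x\|_\ell+et)^\ell-\|x\|_\ell^\ell\le(R+et)^\ell-R^\ell\le R^\ell/3,\\
\|f_1(x+\cdot)\|_*&\le(R+t)(R+et)^\ell\le2R^{\ell+1}.
\end{align*}
A geometric series gives $\|f(x+\cdot)\|_*\le3R$. The part of degree $j$ has norm $t^j\|\nabla^jf(x)\|_1/j!$, so
\begin{equation}\label{eq:deriv}
\|\nabla^jf(x)\|_1\le j!\,(30\ell)^j\qquad(j\ge1).
\end{equation}
Also $|f(x)|\le\|x\|_\infty$. Hence, for every $j\ge0$, the variable $\|\nabla^jf(G)\|_1$ has $L^2$ norm at most $D_j:=(C\ell(j+1))^{j+1}$.

\emph{Step 2: the polynomial.} Let $T_1,T_2,\dots$ be independent positive integer random variables with generating function $\tau(w)=1-\sqrt{1-w}$. Define
\[
\chi(j)=\Pr(T_1+\dots+T_j>k)^m.
\]
Then $\chi(0)=0$, and $\chi(j)=1$ for $j>k$. By Markov's inequality, the probability is at most $(1-\tau(w)^j)/(1-w^k)$ for $0<w<1$. Taking $w=1-1/k$ gives
\begin{equation}\label{eq:chi1}
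\chi(j)\le(2j/\sqrt k)^m.
\end{equation}

We also need an integral representation of $\chi$. Let $\Omega=\{s\in\mathbb C:|1-s|\le3(1-|s|)\}$. This subset of the closed unit disc contains $1$. It is closed under multiplication, because $|1-ss'|\le|1-s|+|s|\,|1-s'|$. It also contains $\tau(w)$ whenever $|w|=1$. To see this, put $\zeta=\sqrt{1-w}$, so that $|\arg\zeta|\le\pi/4$, $|\zeta|\le\sqrt2$ and $\tau(w)(1+\zeta)=w$. Then $1-|\tau(w)|\ge1-(1+|\zeta|/\sqrt2)^{-1}\ge|\zeta|/3$, as required. By Cauchy's formula, $\Pr(T_1+\dots+T_j\le k)$ is the average of $\tau(w)^j\sum_{i=0}^kw^{-i}$ over the unit circle. Subtracting from $1$ and taking the $m$th power, we obtain a complex measure $\varrho$ on $\Omega$ with
\begin{equation}\label{eq:chi2}
\chi(j)=\int_\Omega s^j\,d\varrho(s)\quad(j\ge0),\qquad|\varrho|(\Omega)\le(k+2)^m.
\end{equation}

For a smooth function $\varphi$ whose derivatives have polynomial growth, define the polynomials
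\[
\varphi^{=j}(x)=\frac1{j!}\big\langle\E\nabla^j\varphi(G),\ \E(x-\bar z+\ii G_0)^{\otimes j}\big\rangle,\qquad G_0\sim\NN(0,B).
\]
They satisfy $\partial_a(\varphi^{=j})=(\partial_a\varphi)^{=j-1}$. Write $G=\bar z+B^{1/2}Z$. Then the $\varphi^{=j}(G)$ are the orthogonal Hermite components of $\varphi(G)$ as a function of $Z$, also when $B$ is singular. We use two standard identities \cite[Chapters 1 and 2]{NP}, which extend to vector-valued functions:
\begin{align}
\sum_js^j\,\E[\varphi^{=j}(G)\psi^{=j}(G)]&=\E[\varphi(G)\psi(G_s)]\qquad(-1\le s\le1),\label{eq:mehler}\\
\sum_j(j)_n\,\E\|\varphi^{=j}(G)\|^2&=\E\|\nabla_Z^n\,\varphi(\bar z+B^{1/2}Z)\|_F^2.\label{eq:sobolev}
\end{align}
Here $G_s$ is an $s$-correlated copy of $G$, and $(j)_n=j(j-1)\cdots(j-n+1)$. Now set
\[
p=\sum_{j\le k}(1-\chi(j))f^{=j},\qquad\Delta=f-p.
\]
The $j$th Hermite component of $\nabla^i\Delta(G)$ is $\chi(j+i)\,(\nabla^if)^{=j}(G)$.

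\emph{Step 3: passing from $z$ to $G$.} Let $H(\lambda)=\sum_{u\le2k+2\ell}\ip{H_u}{\lambda^{\otimes u}}$. By the definition of $H_u$, every polynomial $Q$ of degree at most $2k+2\ell$ satisfies
\begin{equation}\label{eq:edge}
\E Q(z)=\E[H(\partial)Q](G).
\end{equation}
We apply this to $Q=(f_1-f_0p)^2=f_0^2\Delta^2$, which dominates $\Delta^2$. Gaussian integration by parts gives
\[
\E[H(\partial)(x_a\varphi)](G)=\E[(\mathcal D_aH)(\partial)\varphi](G),\qquad\mathcal D_a=\bar z_a+(B\lambda)_a+\partial/\partial\lambda_a,
\]
and the same holds for any polynomial in place of $H$. The operators $\mathcal D_a$ commute. With $H'=f_0(\mathcal D)^2H$, which has degree at most $3k$, we get
\begin{equation}\label{eq:dom}
\E\Delta(z)^2\le\E[H'(\partial)\Delta^2](G).
\end{equation}

We bound the symmetric coefficient tensors $H'_u$ of $H'$ in two norms. One is $\|\cdot\|_\infty$. The other, $\Gamma(T)$, is the largest factorization ($\gamma_2$) norm of a flattening of $T$. Explicitly, it is the least number such that, for each split of the index positions into two groups, $T_{\alpha\alpha'}=\Gamma(T)\ip{x_\alpha}{y_{\alpha'}}$ for some vectors $x_\alpha,y_{\alpha'}$ of length at most $1$. Both norms are invariant under permuting positions and submultiplicative under $\otimes$. Neither increases when an index is fixed, and they agree on vectors.

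Take $G_0$ independent of $z$. Then $u!\,H_u$ is the $u$th moment tensor of the complex vector $z-\bar z+\ii G_0$, whose coordinates have $L^q$ norm at most $C\sqrt q$. The entries of a flattening are thus inner products in $L^2$, and H\"older's inequality gives $\Gamma(H_u)\le(C\sqrt u)^u/u!\le C^u$.

Each $\mathcal D_a$ is a sum of three maps. Each of these changes the order of a coefficient tensor by at most one and multiplies either norm by at most $3k$. The polynomial $f_0^2$ is a sum of $(K+1)^2\le e^{4\ell}$ monomials of degree at most $2\ell$. Consequently
\begin{equation}\label{eq:Hprime}
\Gamma(H'_u)\le k^{C(u+\ell)}\quad(u\ge0),\qquad\|H'_u\|_\infty\le k^{C\ell}\vartheta^{u-2\ell}\quad(u>2\ell).
\end{equation}

By the Leibniz rule and orthogonality, the right side of \eqref{eq:dom} equals $\sum_{u\le3k}\sum_{i+i'=u}\binom uiX_{i,i'}$, where
\[
X_{i,i'}=\sum_{j\ge0}\chi(j+i)\chi(j+i')\,g_j,\qquad g_j=\big\langle H'_u,\ \E[(\nabla^if)^{=j}(G)\otimes(\nabla^{i'}f)^{=j}(G)]\big\rangle.
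\]
Fix $i,i'$, and factor $H'_u$ across its first $i$ and last $i'$ positions. Put $\varphi=\sum_\alpha x_\alpha\partial_\alpha f$ and $\psi=\sum_{\alpha'}y_{\alpha'}\partial_{\alpha'}f$. Then $g_j=\Gamma(H'_u)\,\E\ip{\varphi^{=j}(G)}{\psi^{=j}(G)}$. The rows of $B^{1/2}$ have length at most $6$, so $\|\nabla_Z^n\varphi\|_F\le6^n\|\nabla^{i+n}f\|_1$, and similarly for $\psi$. By Cauchy--Schwarz and \eqref{eq:sobolev},
\begin{equation}\label{eq:gj}
\sum_j(j)_n|g_j|\le\Gamma(H'_u)\,36^nD_{i+n}D_{i'+n}\qquad(n\ge0).
\end{equation}

\emph{Step 4: the terms with $u\le4\ell$.} Here $u\le4m$. Treating $j\le4m$ and $j>4m$ separately gives $(j+u)^{2m}\le(8m)^{2m}+4^{2m}(j)_{2m}$. Combine this with \eqref{eq:chi1}, \eqref{eq:Hprime} and \eqref{eq:gj} for $n=0$ and $n=2m$:
\[
|X_{i,i'}|\le(4/k)^m\sum_j(j+u)^{2m}|g_j|\le k^{C\ell}\,k^{-m}\,(C\ell m)^{12m}.
\]
Fix $c_0\ge2C+2$, with $C$ as in this display. For large $\ell$ we have $(Cc_0\ell^2)^{12}\le\ell^{25}=k^{1/2}$. Hence $|X_{i,i'}|\le k^{C\ell-m/2}\le k^{-\ell}$.

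\emph{Step 5: the terms with $4\ell<u\le3k$.} Here $D_iD_{i'}\le k^{Cu}$. Let $g(s)=\sum_jg_js^j$. By \eqref{eq:gj} with $n=0$, this series converges absolutely on the closed unit disc, and $|g|\le k^{Cu}$ there. On the real diameter we have a much better bound, from \eqref{eq:mehler} and \eqref{eq:Hprime}:
\[
|g(s)|=\big|\big\langle H'_u,\E[\nabla^if(G)\otimes\nabla^{i'}f(G_s)]\big\rangle\big|\le\|H'_u\|_\infty D_iD_{i'}\le k^{Cu}\vartheta^{u/2}.
\]
In either half-disc, the harmonic measure of the diameter seen from $s$ is $1-\frac2\pi|\arg\frac{1+s}{1-s}|$. For nonreal $s\in\Omega$, the cosine of this argument is $\frac{1-|s|^2}{|1+s||1-s|}\ge\frac13$. So the harmonic measure is at least $1-\frac2\pi\arccos\frac13>\frac15$. Since $\log|g|$ is subharmonic,
\[
|g(s)|\le k^{Cu}\vartheta^{u/10}\qquad(s\in\Omega).
\]
Now use \eqref{eq:chi2} and the fact that $\Omega$ is closed under multiplication:
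\[
|X_{i,i'}|=\Big|\iint s^i(s')^{i'}g(ss')\,d\varrho(s)\,d\varrho(s')\Big|\le(k+2)^{2m}k^{Cu}\vartheta^{u/10}\le\big(k^{C+c_0}\vartheta^{1/10}\big)^u.
\]
Fix $c_1\ge500(C+c_0+1)$. Then $|X_{i,i'}|\le k^{-u}$.

\emph{Step 6: conclusion.} Summing the bounds of Steps 4 and 5,
\[
\E\Delta(z)^2\le2^{4\ell+1}k^{-\ell}+\sum_{u>4\ell}(2/k)^u\le\ell^{-2}.
\]
So $|\E f(z)-\E p(z)|\le1/\ell$. Next, $\E\nabla^up(G)=(1-\chi(u))\,\E\nabla^uf(G)$, and in particular $\E p(G)=\E f(G)$. By \eqref{eq:edge} and \eqref{eq:deriv},
\[
|\E p(z)-\E f(G)|\le\sum_{u=1}^k\vartheta^uu!\,(30\ell)^u\le\sum_{u\ge1}(30\ell k\vartheta)^u\le1/\ell.
\]
Adding the two estimates proves the lemma.
\end{proof}

\end{document}
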